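# Removing Redundancy from Message Passing Can Cause Over-squashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Conventional Graph Neural Networks (GNNs) send messages along walks, and the resulting redundancy has been identified as a cause of over-squashing. Redundancy-free GNNs were proposed as the remedy: they compute each node representation from the tree of paths starting at the node. We prove that, in the worst case, the relation is the opposite one.

1. There are $n$-node planar graphs of maximum degree five on which every differentiable redundancy-free model, at every node, gives 99% of the graph a total relative influence of $e^{-\Omega(\sqrt n)}$. This holds for all heights and parameters, provided the input features are local structural encodings or their Weisfeiler-Lehman refinements.
2. The exponent is optimal. On connected graphs of maximum degree at most a fixed $\Delta\ge3$, with constant features, the best worst-case influence is $e^{-\Theta(\sqrt n)}$ without redundancy. For conventional GNNs of polynomial depth it is $\Theta(1/n)$.
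3. There is an infinite planar cubic graph on which the range of a conventional GNN grows linearly with depth, while the redundancy-free range from each node stays bounded at all heights. Here paths carry nonnegative weights that depend only on their length.

## 1 Introduction

A message passing GNN delivers the feature of one node to another along every sufficiently short walk between them. Most walks revisit nodes and edges, so the same information arrives many times. These networks also suffer from *over-squashing* [2]: a representation may be almost insensitive to distant inputs, as measured by its Jacobian [3].

Chen et al. [1] connected the two phenomena. They observed that short paths generate far more message flows than long ones, and concluded that redundancy is a key cause of over-squashing. Their Redundancy-Free GNN (RFGNN) keeps one flow per path, so paths of equal length have equal average influence. Later architectures prune message flows for the same reason [5, 6].

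A task, however, depends on nodes, and equal influence for paths need not give a useful influence to each node. One might expect training to correct this, since the network sees the entire tree of paths and can weight its branches freely. We therefore ask whether *some* redundancy-free model avoids over-squashing.

The answer is negative. A flow that cannot return to a node cannot tell whether two branches leaving that node merge later. A small subgraph whose branches merge can thus imitate a much larger one whose branches do not. If such a decoy is placed at every fork on the way to a target, any model must give it as much weight as the true branch. Redundant flows recover from a wrong turn by coming back, and redundancy-free flows cannot.

Our contributions are as follows.

1) We prove an over-squashing bound for every differentiable function of the path tree, even one designed for the input graph. Degrees, local structural encodings and Weisfeiler-Lehman (1-WL) colours do not remove it (Theorem 1).

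2) We give a matching construction. This determines the optimal worst-case influence on bounded-degree graphs, up to the constant in the exponent (Theorem 2 and Corollary 1).

3) In the uniform-activation setting of [1], we show that removing redundancy can reduce the range from linear to bounded, on an infinite regular graph (Theorem 3). In probabilistic terms, self-avoiding walk on a nonamenable graph can have bounded expected displacement.

Section 2 fixes the models and the measures of influence. Section 3 proves that redundancy-free models can be forced to over-squash. Section 4 compares them with conventional GNNs. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Input graphs $G=(V,E)$ are simple, undirected and connected. They are finite except in Section 4.2. Each node $v$ has a feature vector $\mathbf x_v$.

**Conventional GNNs.** Starting from $\mathbf h_u^{(0)}=\mathbf x_u$, each layer computes

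$$\mathbf h_u^{(l)}=\psi^{(l)}\Big(\mathbf h_u^{(l-1)},\sum_{v\in\mathcal N(u)}\phi^{(l)}\big(\mathbf h_v^{(l-1)}\big)\Big).\tag{1}$$

**Truncated ePath Trees.** An *epath* [1] is either a path without repeated nodes, or a cycle of length at least three that returns to its first node. The nodes of the tree $\mathtt{TPT}^k_{(G,u)}$ are the epaths from $u$ of length at most $k$. The parent of an epath is obtained by deleting its last step, and each epath carries the feature of its last node. RFGNN evaluates this tree from the leaves to the root:

$$\mathbf h_P=\psi^{(|P|)}\Big(\mathbf x_{\mathrm{end}(P)},\sum_{Q\text{ child of }P}\phi^{(|P|)}(\mathbf h_Q)\Big).\tag{2}$$

Our negative results cover a larger class.

**Definition 1** (Redundancy-free model). *A redundancy-free model of height $k$ computes $\mathbf h_u=F(\mathtt{TPT}^k_{(G,u)})$. Here $F$ is any vector-valued function of rooted trees with features that is invariant under isomorphism and, for each fixed tree, differentiable in the features.*

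This includes Equation 2 with any width and any differentiable permutation-invariant aggregator, such as sum, mean or attention.

**Influence and range.** Write $J(u,v)=\partial\mathbf h_u/\partial\mathbf x_v$ and fix a matrix norm. Following [4, 10], the *relative influence* of $v$ on $u$ and the *range* at $u$ are

$$I(u,v)=\frac{\|J(u,v)\|}{\sum_{w\in V}\|J(u,w)\|},\qquad \operatorname{range}(u)=\sum_{v\in V}I(u,v)\operatorname{dist}(u,v).$$

We set $I(u,v)=0$ if the denominator vanishes. For nonnegative scalar Jacobians, $I$ is the ratio studied in [1].

**Definition 2** (Local features). *Colour each node by the isomorphism type of its rooted, induced radius-$R$ ball, and refine these colours by 1-WL until they are stable. Features are $R$-local if they depend only on the resulting colours.*

Constant features, degrees and 1-WL colours of any depth are $0$-local. Counts of cycles of length at most $2R+1$ through a node are $R$-local.

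## 3 Over-squashing Without Redundancy

In this section we first identify flows that no model can weight differently. We then use them to hide most of a graph.

### 3.1 Indistinguishable Message Flows

Let $g(P)$ be the partial derivative of $F$ with respect to the feature at the tree node $P$, evaluated at the given input.

**Lemma 1.** *We have $J(u,v)=\sum_{P:\,\mathrm{end}(P)=v}g(P)$. Moreover, $g(\sigma P)=g(P)$ for every automorphism $\sigma$ of the rooted tree that preserves features.*

We build our graphs as multigraphs and subdivide them afterwards. A loop contributes two to a degree.

**Definition 3** (Branch). *A branch is a connected multigraph with an entry node of degree four, all other nodes having degree five. To hang a branch from a node is to join that node to the entry by a new edge. The cap $K$ is the branch with one node and two loops.*

**Definition 4** (Narrow and wide forks). *Both of the following branches have entry $o$.*

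- *The narrow fork $N(B)$ has double edges $op,oq$, single edges $pw,qw$, and a loop at each of $p,q,w$. The branch $B$ hangs from $w$.*
- *The wide fork $W(B_1,B_2)$ has, for $i=1,2$, a double edge $op_i$, a single edge $p_iw_i$, and a loop at each of $p_i,w_i$. A cap and the branch $B_i$ hang from $w_i$.*

```
                                         K
                                         |
       p                          p1 --- w1 --- B1
     //  \                      //
    o     w --- B              o
     \\  /                      \\
       q                          p2 --- w2 --- B2
                                         |
                                         K
```
*Figure 1: The narrow fork (left) and the wide fork (right), with loops omitted.*

Fix $s\ge3$ and subdivide every edge and loop into $s$ edges. The original nodes are called *hubs*, and $\delta(v)$ denotes the distance from $v$ to the nearest hub. Let $T(B)$ be the tree of all paths from the entry in the subdivided branch $B$, with each path labelled by $\delta$ of its last node.

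**Lemma 2.** *If $T(B_1)\cong T(B_2)\cong T(B)$, then $T(W(B_1,B_2))\cong T(N(B))$.*

The wide fork contains two sub-branches and the narrow fork only one. Their trees agree nevertheless, even when every node displays its true degree.

### 3.2 No Choice of Parameters Avoids Over-squashing

A chain of $j$ narrow forks has size $O(j)$, yet it imitates any arrangement of forks of depth $j$. With $O(m^2)$ hubs we can therefore place a perfect decoy at each of $m$ consecutive wide forks.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$, every integer $R\ge0$ and infinitely many $n$, there are an $n$-node planar graph of maximum degree five and, for each node $u$, a set $U(u)$ of at least $(1-\varepsilon)n$ nodes such that*

$$\sum_{v\in U(u)}I(u,v)\le 2^{-c\,\varepsilon\sqrt{n/(R+1)}}$$

*for all $R$-local features and every redundancy-free model of every height.*

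The model may depend on the graph and may use negative weights. For fixed $\varepsilon$ and $R$, the diameter of the graph is $O(\sqrt n)$. The influence is thus exponentially small in the distance, although the number of nodes is only quadratic in it.

With constant features, simpler graphs suffice. They also cover the other notion of a non-redundant flow in [1], a *trail*, which repeats no edge.

**Proposition 1.** *For every $m\ge1$, there are an outerplanar graph of maximum degree three with $O(m^2)$ nodes and nodes $u,v$ such that, with constant features, every redundancy-free model has $I(u,v)\le2^{-m}$. The same statement holds when trails replace epaths in Definition 1.*

**Remark 1.** These bounds concern a function of one path tree, at the stated inputs. They do not cover unique node identifiers or global positional encodings. They also do not cover stacks of path-based layers, whose composed flows are redundant again.

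## 4 What Redundancy Provides

We now show that Theorem 1 has the right exponent, and that conventional message passing does not share this limitation.

### 4.1 The Optimal Worst-Case Influence

**Theorem 2.** *Fix $n$ and $\Delta$. Each of the following models satisfies its bound for all graphs with at most $n$ nodes and maximum degree at most $\Delta$, all features, and all pairs $u,v$.*

*(a) A linear conventional GNN with $\lceil2\Delta n^2\ln(2n)\rceil$ layers has $I(u,v)\ge1/(2n)$.*

*(b) An RFGNN of height $n$ has $I(u,v)\ge(\Delta+1)^{-2\sqrt n-3}/(en)$.*

Part (a) is the standard convergence of averaging on a graph. In part (b), the network prefers tall subtrees. A decoy that attracts substantial weight must then contain at least $\sqrt n$ nodes, so a flow meets at most $\sqrt n$ such decoys.

Define the *worst-case influence* of a model as the minimum of $I(u,v)$ over the graphs and pairs in Theorem 2, with constant features.

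**Corollary 1.** *For each fixed $\Delta\ge3$, the supremum of the worst-case influence is $\Theta(1/n)$ over conventional GNNs and $e^{-\Theta(\sqrt n)}$ over redundancy-free models.*

The conventional GNN uses more than $n$ layers, which is possible only because its flows may repeat nodes. It sends polynomially many messages in total. On the graphs of Theorem 1, a TPT that reaches the hidden nodes has exponentially many nodes in $\sqrt n$.

**Backtracking is not the issue.** Running a $k$-layer conventional GNN on the tree of non-backtracking walks of length at most $k$ reproduces its output at the root. A function of that tree therefore still attains Theorem 2(a). The loss in Corollary 1 comes from also forbidding flows that go around cycles.

### 4.2 The Range Under Uniform Activation

The argument in [1] gives all flows of the same length the same average weight. On the redundancy-free side, this corresponds to the scalar model

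$$h_u=\sum_{\ell=0}^k\alpha_\ell\sum_{\substack{P\text{ epath from }u\\|P|=\ell}}x_{\mathrm{end}(P)},\qquad\alpha_\ell\ge0.\tag{3}$$

On the conventional side, it corresponds to $k$ layers of

$$h_u^{(l)}=h_u^{(l-1)}+\sum_{v\in\mathcal N(u)}h_v^{(l-1)}.\tag{4}$$

It is natural to expect that paths, which cannot retrace their steps, at least reach farther than walks. This also fails.

**Theorem 3.** *There are an infinite, planar, 3-regular graph and a constant $c>0$ such that the following hold for every node $u$.*

*(a) The model in Equation 4 has $\operatorname{range}(u)\ge ck$ for every depth $k$.*

*(b) There is $C_u<\infty$ such that, for every $\ell$, a uniformly random path of length $\ell$ from $u$ ends at expected distance at most $C_u$ from $u$. Consequently, the model in Equation 3 has $\operatorname{range}(u)\le C_u$ for every height and all $\alpha_\ell\ge0$.*

The graph is built around a ladder whose rails offer slightly more routes per step near its beginning. A path gains from this twice if it goes out along one rail and returns along the other. Most long paths therefore end close to their start.

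## 5 Related Work

**Over-squashing.** Alon and Yahav [2] identified the phenomenon, and Topping et al. [3] formulated it through the Jacobian. Later work relates it to commute times [8] and effective resistance [9]. These analyses concern flows along walks. The link between relative influence and random walks, which underlies Theorems 2(a) and 3(a), is due to Xu et al. [4].

**Pruned message flows.** The closest work is that of Chen et al. [1]. Bause et al. [5] and Park et al. [6] give sensitivity analyses in favour of neighbourhood trees and non-backtracking flows, respectively. Michel et al. [7] study the expressive power of path-based models. Bause et al. also observe that TPTs can lose information that 1-WL retains. Theorem 1 shows a loss of sensitivity that persists for all parameters, even when the 1-WL colours are supplied as features.

**Self-avoiding walks.** The tree of paths goes back to Godsil [11]. The endpoint of a uniform self-avoiding walk delocalizes on $\mathbb Z^d$, $d\ge2$ [12]. The walk has positive speed on nonamenable regular graphs whose girth is large in terms of their spectral radius [13], and on nonunimodular transitive graphs [14]. The graph in Theorem 3 is regular and nonamenable, so these two properties alone do not even imply that the endpoint escapes.

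## 6 Conclusions

Removing redundancy balances the influence of paths, but it can destroy the influence of nodes. On bounded-degree graphs with constant features, the best worst-case influence falls from $\Theta(1/n)$ to $e^{-\Theta(\sqrt n)}$. At maximum degree five, local structural encodings do not repair this. Our graphs are worst-case constructions and do not contradict the empirical gains reported for RFGNN. They show that a general guarantee against over-squashing needs repeated flows, additional information such as global positions, or assumptions on the graph.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** The first claim is the chain rule. For the second, regard the features at the tree nodes as independent variables $X$. Invariance gives $F(X\circ\sigma)=F(X)$ for all $X$. Differentiate this identity at the given input, where $X\circ\sigma=X$. ∎

**Proof of Lemma 2.** A subdivided edge or loop that leads to an already visited hub contributes a chain of $s-1$ tree nodes. Call this a *dead end*. All dead ends have the same labels, and so do all completed traversals of an edge.

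In $N(B)$, a path has four ways to leave $o$. Suppose it arrives at $p$, the case of $q$ being symmetric.

- At $p$ it has three dead ends, namely the other edge to $o$ and the two directions of the loop. It can also continue to $w$.
- At $w$ it has two dead ends along the loop. It can also continue into $B$ or to $q$.
- At $q$ it has four dead ends, two towards $o$ and two along the loop.

In $W(B_1,B_2)$, a path also has four ways to leave $o$. Suppose it arrives at $p_i$.

- At $p_i$ it has three dead ends and can continue to $w_i$.
- At $w_i$ it has two dead ends and can continue into $B_i$ or into the cap.
- At the cap it has four dead ends.

A path that enters a hanging branch cannot leave it, so its continuations form the tree of that branch. The two descriptions agree. ∎

We write $\Gamma(T(B))$ for this common tree. It consists of four identical parts at the root, each containing one designated copy of $T(B)$.

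**Proof of Theorem 1.** *The graph.* Let $m\ge6/\varepsilon$, and let $t$ be least with $2^t\ge16m/\varepsilon$. Take $m$ large enough that $t\le m$. Writing $N^j$ for $j$ applications of $N$, define

$$B_0=N^m(K),\qquad D_0=B_0,\quad D_{j+1}=W(D_j,D_j),$$
$$A_0=D_t,\qquad A_{i+1}=W\big(A_i,\,N^{t+i}(B_0)\big).$$

Each argument is a fresh copy. We call $A_m$ an *arm*. Its *targets* are the nodes of the $2^t$ copies of $B_0$ inside $A_0$, including their subdivision nodes.

Take a cycle with $\nu=\lceil3/\varepsilon\rceil$ nodes. Add a loop at each of its nodes and hang an arm from each. This multigraph is planar and 5-regular. Let $G$ be its subdivision with $s=2R+3$. Let $U(u)$ consist of the targets in all arms that do not contain $u$.

*The features.* The girth of $G$ is $s>2R+1$. Hence each induced radius-$R$ ball is isomorphic to a ball in the subdivided 5-regular tree, and its rooted type depends only on $\delta$ of its centre. Also, nodes with equal $\delta$ have the same multiset of $\delta$-values among their neighbours, so 1-WL never separates them. All $R$-local features are therefore functions of $\delta$.

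*The influence of one arm.* By Lemma 2 and induction,

$$T(A_m)=\Gamma^{m+t}(T(B_0)).$$

A *route* is a path from the entry of the arm to the entry of one of the copies of $B_0$ used in its construction. There are $4^{m+t}$ routes, all of the same length. Permuting the four identical parts at each application of $\Gamma$ maps any route to any other. This automorphism preserves $\delta$ and identifies the copies of $T(B_0)$ below the two routes in the natural way.

Fix a model of height $k$ and a node $u$ outside the arm. The arm is attached by a bridge, so no closed epath from $u$ enters it. Below each path $Q$ from $u$ to the entry, the TPT is therefore $T(A_m)$ truncated at depth $k-|Q|$. The automorphisms above preserve depth, and they extend by the identity to the rest of the TPT.

Let $z$ be a node of the subdivided $B_0$. A path from $u$ to a copy of $z$ decomposes uniquely as $Q\rho\pi$, where $\rho$ is a route and $\pi$ is a path in $B_0$ from its entry to $z$. By Lemma 1,

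$$\bar g(z)=\sum_{Q,\pi:\ |Q\rho\pi|\le k}g(Q\rho\pi)$$

does not depend on $\rho$. Thus, if $v$ is the copy of $z$ in a copy of $B_0$ reached by $a$ routes, then

$$J(u,v)=a\,\bar g(z).$$

Each wide fork sends two of its four ways to each sub-branch, so exactly $2^m4^t$ routes end inside $A_0$. Put $Z=\sum_z\|\bar g(z)\|$. The sum of $\|J(u,v)\|$ over the targets of the arm is $2^m4^tZ$. The sum over the whole arm is at least $4^{m+t}Z$. Adding over the arms that do not contain $u$ gives

$$\sum_{v\in U(u)}I(u,v)\le2^{-m}.$$

*The size.* A narrow fork adds four hubs and a wide fork adds seven. So $B_0$ has $4m+1$ hubs. An arm together with its cycle node has at most

$$2^t(4m+8)+m(8+8m+4t)+1\le2^t(4m+8)+21m^2$$

hubs. Put $\theta=1+5(s-1)/2$. The graph $G$ has exactly $\theta$ nodes per hub, and a subdivided branch with $b$ hubs has at least $(b-1)\theta$ nodes. Each arm thus has at least $4m2^t\theta$ targets. The fraction of nodes of $G$ that are not targets is at most

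$$\frac{8\cdot2^t+21m^2}{4m2^t}\le\frac2m+\frac{21\varepsilon}{64}\le\frac{2\varepsilon}3.$$

Discarding the arm containing $u$ loses at most a further fraction $1/\nu\le\varepsilon/3$. Hence $|U(u)|\ge(1-\varepsilon)n$. Finally,

$$n=O(\nu\theta m2^t)=O\big((R+1)m^2/\varepsilon^2\big),$$

so $m\ge c\,\varepsilon\sqrt{n/(R+1)}$. ∎

**Proof of Proposition 1.** We use smaller forks and no subdivision. The narrow fork $N'(B)$ is a four-cycle $o,p,w,q$, with $B$ hanging from $w$. The wide fork $W'(B_1,B_2)$ consists of two paths $o,p_i,w_i,q_i$ that share only $o$, with $B_i$ hanging from $w_i$. In both forks the entry is $o$.

In either fork, a path has two ways to leave $o$ and then one forced step. It then chooses between a leaf of the path tree and the sub-branch. The two trees therefore agree whenever the trees of the sub-branches do.

Let $B_0=A_0$ be a single node, and put $A_{i+1}=W'(A_i,N'^{\,i}(B_0))$. Join a new node $u$ to the entry of $A_m$, and let $v$ be the node of $A_0$. This graph is outerplanar, has maximum degree three, and has $O(m^2)$ nodes.

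There are $2^m$ paths from $u$ to copies of $B_0$, and exactly one ends at $v$. If their common length exceeds the height, then $J(u,v)=0$. Otherwise, tree automorphisms permute them transitively, so they have a common derivative $g$. Then $\|J(u,v)\|=\|g\|$, while the sum over all copies of $B_0$ is $2^m\|g\|$.

A trail in $N'(B)$ can make one additional, final step back to $o$. Attaching a leaf to each $q_i$ of the wide fork restores the equality of the trees, and the same argument applies. ∎

### B Proofs for Section 4.1

Both networks below read only the first coordinate $x_v$ of each feature.

**Proof of Theorem 2(a).** Use the update

$$h_u\leftarrow h_u+\frac1{2\Delta}\sum_{v\in\mathcal N(u)}(h_v-h_u).$$

It has the form of Equation 1 with messages $(h_v,1)$. Its matrix is $M=\mathrm{Id}-L/(2\Delta)$, where $L$ is the Laplacian. The matrix $M$ is symmetric and stochastic, with eigenvalues in $[0,1]$.

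A unit vector $f$ orthogonal to the constants has two entries that differ by at least $n^{-1/2}$. Cauchy–Schwarz along a path between them gives $f^\top Lf\ge n^{-2}$. Hence, for the stated depth $k$,

$$I(u,v)=M^k(u,v)\ge\frac1{|V|}-e^{-k/(2\Delta n^2)}\ge\frac1{2n}.\qquad∎$$

**Proof of Theorem 2(b).** Put $\lambda=\lceil\sqrt n\rceil$ and $\eta=1/(n(\Delta+1))$. At height $n$, the TPT contains every epath from $u$. Call a tree node *tall* if its subtree has height at least $\lambda$, and *short* otherwise. Let $\omega_Q=1$ for tall $Q$ and $\omega_Q=\eta$ for short $Q$. Define

$$y_P=\frac{\eta\,x_{\mathrm{end}(P)}+\sum_{Q\text{ child of }P}\omega_Qy_Q}{\eta+\sum_{Q\text{ child of }P}\omega_Q},$$

and output $y$ at the root.

This has the form of Equation 2. Each child sends $\omega_Q$, $\omega_Qy_Q$ and a one-hot code of its height, and the sum of these messages determines the parent's height and value. Heights take finitely many values and do not depend on the features, so $\phi$ and $\psi$ can be chosen smooth.

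The weights define a random descent from the root, which at each tree node either stops or moves to a child. The quantity $I(u,v)$ is the probability of stopping at an epath that ends in $v$. At each step there are at most $\Delta+1$ options, of total weight at most $\Delta+1$.

For a non-closed epath $P$, let $C(P)$ be the component of its last node after its other nodes are deleted from $G$. The subtree at $P$ has height at most $|C(P)|$, allowing for one closing step. Let $p(P)$ be the probability of stopping at $v$ when the descent starts at $P$. Put

$$\beta=\eta(\Delta+1)^{-\lambda-1},\qquad\kappa=\frac1n+\frac{\ln(\Delta+1)}\lambda.$$

We show by induction on $|C(P)|$ that

$$v\in C(P)\quad\Longrightarrow\quad p(P)\ge\beta e^{-\kappa|C(P)|}.$$

If $P$ is short, all options at and below it have equal weight. At most $\lambda-1$ moves and one stop lead to $v$, so $p(P)\ge(\Delta+1)^{-\lambda}\ge\beta$. If $P$ ends at $v$, then $p(P)\ge\eta/(\Delta+1)\ge\beta$.

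Otherwise, call a non-closed child $Q$ *good* if $v\in C(Q)$. Good children exist, and they all have the same component $C'$. There are three cases.

- Some good child is short. Then $p(P)\ge\frac{\eta}{\Delta+1}(\Delta+1)^{-\lambda}=\beta$.
- The good children are exactly the tall children. The other options have total weight at most $1/n$, so a good child is chosen with probability at least $e^{-1/n}\ge e^{-\kappa}$. Since $|C'|\le|C(P)|-1$, induction gives the claim.
- All good children are tall, and so is another child. The component of that child is disjoint from $C'$ and has at least $\lambda$ nodes. Thus $|C'|\le|C(P)|-\lambda$. A good child is chosen with probability at least $1/(\Delta+1)\ge e^{-\kappa\lambda}$, and induction again gives the claim.

At the root we obtain

$$I(u,v)\ge\beta e^{-\kappa n}=\frac{(\Delta+1)^{-\lambda-2-n/\lambda}}{en}\ge\frac{(\Delta+1)^{-2\sqrt n-3}}{en}.\qquad∎$$

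**Proof of Corollary 1.** Theorem 2 gives both lower bounds. On an $n$-node graph, some node has relative influence at most $1/n$ under any model. For redundancy-free models, apply Proposition 1 with $m=\lfloor c'\sqrt n\rfloor$ for a small constant $c'>0$. ∎

### C Proof of Theorem 3

#### C.1 The graph

*The skeleton.* For each $i\ge3$, take nodes $a_i,b_i$ joined by an edge, called *rung* $i$. Join $a_i$ to $a_{i+1}$ by an *upper rail* and $b_i$ to $b_{i+1}$ by a *lower rail*. Each rail is a path of $2^i$ edges, and its first four edges are *heavy*. Join the ends of the sixth edge of the upper rail by an additional path of $2^{i+2}+1$ edges, called *detour* $i$. Taking this detour adds $2^{i+2}$ to the length of a path.

*Level* $i$ consists of $a_i$, $b_i$ and the inner nodes of these two rails and this detour. It has $O(2^i)$ nodes. Consecutive levels are joined by exactly two edges.

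*The core.* Replace each skeleton edge by a *unit*: a path of seven edges in which the second inner node is duplicated, the copy having the same two neighbours. For a heavy edge, duplicate the fifth inner node as well. An ordinary unit can be crossed in two ways and a heavy unit in four, always in seven steps. Put $\mu=2^{1/7}$.

*The bushes.* Attach an infinite rooted binary tree, by an edge to its root, to every core node of degree two. Subdivide this edge and every tree edge into 14 edges. For each subdivision node, take a copy of $K_4$ with one edge subdivided once, and join the node to the degree-two node of that copy. We call the whole structure attached to a core node a *bush*.

The resulting graph is simple, planar and 3-regular. A path that enters a bush cannot leave it. The number of $t$-step paths into a bush is between $1$ and $O(\mu^{t/2})$.

#### C.2 Proof of part (a)

Let every node send one unit of flow to a nearest branching node of one of the binary trees. These routes have bounded length, so they put bounded load on each edge and each branching node. Each branching node passes everything it receives to its two children in equal parts. Summing a geometric series shows that all edge loads remain bounded.

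All flow originating in a finite set $S$ must cross its edge boundary $\partial S$. Hence $|\partial S|\ge c_0|S|$ for a constant $c_0>0$, that is, the graph is nonamenable.

By the Cheeger inequality for infinite graphs [15], a $d$-regular graph with this property has an adjacency operator $A$ of $\ell^2$-norm less than $d$. Thus $M=(\mathrm{Id}+A)/4$ has norm $\rho<1$, and Equation 4 gives

$$I(u,v)=M^k(u,v)\le\rho^k.$$

A ball of radius $c_1k$ has at most $3\cdot2^{c_1k}$ nodes. For small $c_1>0$ and all large $k$, its total influence is at most $1/2$, so $\operatorname{range}(u)\ge c_1k/2$. For the remaining $k\ge1$, we have $\operatorname{range}(u)\ge1-I(u,u)\ge1-\rho$. ∎

#### C.3 Proof of part (b)

Fix $u$. The positive constants $c,C$ below may depend on $u$ and may change between lines. Only finitely many paths from $u$ end at a skeleton node without meeting one earlier. Choose $r$ so that all of them end in levels below $r$.

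**Lemma 3.** *For all large $\ell$, there are at least $c\,\mu^\ell\ell^8$ paths of length $\ell$ from $u$.*

*Proof.* Fix a path from $u$ to $a_r$ whose other skeleton nodes lie below level $r$. Let $\ell_0$ be its length.

For $j>r$, consider the skeleton paths that follow the upper rails from $a_r$ to $a_j$, cross rung $j$, and return along the lower rails to $b_r$. Without detours, the length is $L_j=2^{j+1}-2^{r+1}+1$. The detours can add any multiple of $2^{r+2}$ up to

$$2^{j+2}-2^{r+2}\ge2^{j+1}=L_{j+1}-L_j.$$

Let $j$ be maximal with $\ell_0+7L_j\le\ell$. For large $\ell$, we have $j>r$ and $2^j\ge c\ell$. Choose the detours so that the skeleton length $L$ satisfies

$$0\le\ell-\ell_0-7L<7\cdot2^{r+2}.$$

This skeleton path has $8(j-r)$ heavy edges. It therefore corresponds to $2^{L+8(j-r)}\ge c\,\mu^\ell\ell^8$ paths in the core. Each can be completed to total length exactly $\ell$ by continuing from $b_r$ into the unused unit of rung $r$, and then into a bush. ∎

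Let $H(\gamma)$ denote the number of heavy edges on a skeleton path $\gamma$.

**Lemma 4.** *Let $\ell\ge1$, $L\le\ell$ and $i\ge3$. The sum of $2^{H(\gamma)}$ over the skeleton paths of length $L$ that start below level $r$ and end in level $i$ is at most $C\ell^84^{-i}$.*

*Proof.* Let $j\ge i$ be the highest level that $\gamma$ meets. If $j>r$, then $\gamma$ traverses a rail of level $j-1$, possibly using its detour. In all cases, therefore, $2^j\le C\ell$. Fix $j$ and consider each level $h$.

- The levels $h\le r$ together allow at most $C$ choices and contain at most $C$ heavy edges.
- Suppose $r<h<i$. Each of the two-edge cuts below and above level $h$ is crossed an odd number of times, hence once. The path uses exactly one rail of this level and four heavy edges. The choice of rails determines the use of rungs, so apart from the detour there are two choices.
- Suppose $h=i>r$. The endpoint has $O(2^i)$ possible positions. The level consists of boundedly many unbranched segments. Given the endpoint, there are therefore $O(1)$ choices for the edges used.
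- Suppose $\max(r,i)<h<j$. Both cuts are crossed a positive even number of times, hence twice. The path uses both rails, with eight heavy edges, and does not use the rung. The only choice is the detour.
- Suppose $h=j>\max(r,i)$. The path enters and leaves the level from below, so it uses only the rung.

Once these choices are made, the length $L$ determines which of the remaining detours are taken, because their extra lengths are distinct powers of two. So there are at most $C4^i$ paths with the given $j$. Each has

$$H(\gamma)\le C+4i+8(j-i).$$

Their total weight is at most $C2^{8j}4^{-i}$. Summing over $j$ with $2^j\le C\ell$ proves the lemma. ∎

Now consider a path of length $\ell$ from $u$ that meets a skeleton node. It consists of four consecutive pieces:

1. an initial segment ending at its first skeleton node;
2. a sequence of complete unit crossings along a skeleton path $\gamma$;
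3. a possibly empty segment inside one unit;
4. some number $t\ge0$ of steps into a bush.

The first and third pieces have bounded length and boundedly many possibilities. Hence $\big|7|\gamma|-(\ell-t)\big|\le C$, so a given $t$ allows boundedly many values of $|\gamma|$.

For a given $\gamma$, the second piece has $2^{|\gamma|+H(\gamma)}\le C\mu^{\ell-t}2^{H(\gamma)}$ possibilities. The fourth has at most $C\mu^{t/2}$. By Lemma 4, the number of paths with a given $t$ for which $\gamma$ ends in level $i$ is at most

$$C\mu^{\ell-t/2}\ell^84^{-i}.$$

Each of them ends within distance $C2^i+t$ of $u$.

A path that meets no skeleton node stays within one unit and its bushes, or within a single bush. There are at most $C\mu^{\ell/2}$ such paths, and they end within distance $\ell$ of $u$.

Dividing by the bound of Lemma 3, the expected distance of the endpoint is, for all large $\ell$, at most

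$$C\ell\mu^{-\ell/2}+C\sum_{i\ge3}\sum_{t\ge0}4^{-i}\mu^{-t/2}(2^i+t).$$

This is bounded independently of $\ell$. For the finitely many remaining lengths, the distance is at most $\ell$. This gives the constant $C_u$.

Finally, in Equation 3 the distribution $I(u,\cdot)$, unless it vanishes, is a mixture of these endpoint distributions and a point mass at $u$ from the closed epaths. Its mean distance from $u$ is therefore at most $C_u$. ∎
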